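# Order-Optimal Networks for Linear Social Learning When the Informed Agents Are Unknown

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine, up to constant factors, how fast a network can be guaranteed to learn when it is not known which agents hold the information. Each agent averages her Bayesian posterior with her neighbors' previous beliefs, using fixed weights. Signals are independent across agents and have bounded likelihood ratios. Efficiency is the rate of learning divided by that of a central observer. For $n$ agents whose total information per period is known and at most $1/8$, the best efficiency that any network can guarantee is of order $n^{-3/2}\sqrt{\log n}$. A directed ring with weak ties attains this order. The best reversible network guarantees only order $n^{-2}$. We also find both optimal orders for every total information up to $n/8$. The centrality-weighted formula previously used to compare networks predicts order $1/n$ in both classes, and we show that it is not tight even for weak signals.**

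## I. Introduction

A social or sensor network is usually in place before the question it has to settle arises. The relevant evidence may turn out to be held by one member, or it may be scattered in small amounts over many. It is therefore natural to ask which networks aggregate information well wherever that information appears.

We study this question for the linear learning rule of Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi [1]. Molavi and Jadbabaie [2] defined the efficiency of a network as its rate of learning divided by the rate of a central observer. They bounded the rate by $\sum_i\pi_ia_{ii}I_i$, where $\pi_i$, $a_{ii}$ and $I_i$ are the eigenvector centrality, self-reliance and information of agent $i$. They argued that the bound is tight for weak signals and proposed it as a design criterion. By this criterion, a star is efficient if its center happens to be informed. Every balanced network with self-reliances bounded below has efficiency of order $1/n$, whatever the direction and strength of its ties.

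We solve the design problem for the actual rate, up to constant factors. The designer knows the number $n$ of agents and their total information $I\le n/8$, but not how it is allocated. Signals are independent across agents and have bounded likelihood ratios. The table gives the order of the best guaranteed rate, with $\bar I=I/n$.

| | $I\le 1/8$ | $1/8\le I\le n/8$ |
|---|---|---|
| Predicted by the formula of [2] | $I/n$ | $\bar I$ |
| Best network | $I\sqrt{\log n}\,/\,n^{3/2}$ | $\bar I^{3/2}\sqrt{\log(1/\bar I)}$ |
| Best reversible network | $I/n^2$ | $\bar I^{2}$ |

There are three contributions.

First, we prove that no network exceeds these rates, whatever its weights. The reason is a conflict between two requirements. If a network has narrow bottlenecks, evidence concentrated behind them reaches the other agents slowly. If it has none, linear averaging cancels weak, dispersed evidence before it can accumulate. A spanning tree packing argument makes this conflict quantitative for arbitrary directed networks.

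Second, we give networks that attain the rates for all allocations simultaneously. A directed ring with suitably weak ties is order-optimal among all networks. An expander with weak ties is order-optimal among reversible networks.

Third, we show that for each fixed network the guaranteed efficiency falls to $O(n^{-2})$ as $I\to0$. Thus the upper bound of [2] is correct, but its claimed tightness is not.

The closest earlier works are [2] and its sequel [3], which compare networks through centrality-weighted information. Kayaalp, İnan, Telatar and Sayed [4] identify the rate of a variant of the rule with a Lyapunov exponent, bound its gap from the log-linear rate, and compute it for rank-one networks. Rates and optimal weights for log-linear rules are studied in [5], [6]. We know of no earlier solution of the design problem for the true rate of the linear rule. The same type of exponent appears in the detection of random walks [7] and as the free energy of a directed polymer on a graph [8]. From the polymer and spin glass literature we borrow replica coupling [9], [10] and fractional moments with coarse graining [10]–[12].

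## II. Model

### A. Environment

The agents are $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. The set of states $\Theta$ is finite, and $\theta$ is the realized state. In period $t\ge1$, agent $i$ sees a signal $\omega_{i,t}$ from a finite set. Its law is $\ell_i(\cdot|\theta)$, all likelihoods are positive, and signals are independent over time.

A *network* is a row-stochastic matrix $A=(a_{ij})$, where $a_{ij}$ is the weight that $i$ gives to $j$. We write $A(i,B)=\sum_{j\in B}a_{ij}$.

### B. Belief Update

For every $\theta'\in\Theta$, beliefs evolve by
$$
\mu_{i,t}(\theta')=a_{ii}\frac{\ell_i(\omega_{i,t}|\theta')\,\mu_{i,t-1}(\theta')}{\sum_{\tilde\theta}\ell_i(\omega_{i,t}|\tilde\theta)\,\mu_{i,t-1}(\tilde\theta)}+\sum_{j\ne i}a_{ij}\,\mu_{j,t-1}(\theta').\tag{1}
$$

### C. Information

For a false state $\theta'$, let
$$
L_{i,t}(\theta')=\frac{\ell_i(\omega_{i,t}|\theta')}{\ell_i(\omega_{i,t}|\theta)},\qquad I_i(\theta')=-\mathbb E\log L_{i,t}(\theta').
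$$
Expectations are taken under $\theta$, so $\mathbb E L_{i,t}(\theta')=1$. The *total information* is
$$
I=\min_{\theta'\ne\theta}\sum_i I_i(\theta').
$$

## III. Assumptions

The following assumptions are in force throughout.

*Assumption 1:* $A$ is irreducible and $a_{ii}>0$ for all $i$.

Let $\pi$ be the stationary distribution of $A$, and put $w_i=\pi_ia_{ii}$. The network is *reversible* if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. Reversible networks are exactly those obtained by normalizing the tie strengths of a weighted undirected graph.

*Assumption 2:* Each state has positive prior probability for some agent. Any two states give different signal laws to some agent.

These two assumptions are those of [2]. We add two more.

*Assumption 3:* Given the state, signals are independent across agents.

A Bayesian observer of all signals then learns at rate $I$.

*Assumption 4:* For a fixed $\kappa\ge2$, all $L_{i,t}(\theta')$ lie in $[1/\kappa,\kappa]$. Moreover, $I\le n/8$.

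The number $1/8$ is a convenient amount of information that one admissible binary signal can carry. Define
$$
k=\lceil 8I\rceil,\qquad m=\frac nk\ge1,\qquad \Lambda=\sqrt{\frac{\log(2m)}{m}}\le 1.
$$
All of the information could be held by $k$ agents, that is, by one agent in $m$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

## IV. Learning

Fix a false state and drop it from the notation. Let $M_t$ be the matrix $A$ with each $a_{ii}$ replaced by $a_{ii}L_{i,t}$. Let $X$ be the Markov chain with transition matrix $A$, which we call the *walk*. Writing $\mathbf E_x$ for expectation over the walk started at $x$, set
$$
Z_T(x)=(M_1\cdots M_T\mathbf 1)_x=\mathbf E_x\prod_{t\le T:\,X_t=X_{t-1}}L_{X_t,t}.\tag{2}
$$
We say that the walk *collects* $L_{i,t}$ if it stays at $i$ in period $t$.

The next fact is essentially known [2], [4]. We include the argument for rule (1).

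*Proposition 1:* The limit $\gamma(\theta')=-\lim_T T^{-1}\mathbb E\log Z_T(x)$ exists and does not depend on $x$. Almost surely,
$$
r:=-\lim_{t\to\infty}\frac1t\log\Big(\frac1n\sum_i\big(1-\mu_{i,t}(\theta)\big)\Big)=\min_{\theta'\ne\theta}\gamma(\theta').
$$

*Proof:* By the Furstenberg–Kesten theorem [13], $T^{-1}\log\|M_T\cdots M_1\|_\infty$ converges to a constant $-\gamma$, almost surely and in mean. This norm has the same law as $\max_xZ_T(x)$. The entries of $M_1\cdots M_n$ lie between two deterministic positive numbers, so the ratios $Z_T(x)/Z_T(y)$ stay bounded. This proves the first claim.

By [1], Assumptions 1 and 2 imply $\mu_{i,t}(\theta)\to1$ almost surely for all $i$. Hence, by (1), the vector $\mu_t(\theta')$ lies entrywise between $e^{-\epsilon_t}M_t\mu_{t-1}(\theta')$ and $e^{\epsilon_t}M_t\mu_{t-1}(\theta')$, where $\epsilon_t\to0$. Since $\mu_n(\theta')$ is strictly positive, $\sum_i\mu_{i,t}(\theta')$ decays at rate $\gamma(\theta')$. Now sum over false states. ■

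The *guaranteed efficiency* of $A$ is
$$
\alpha_*(A,I)=\inf\, r/I,
$$
where the infimum is over all state spaces and signal laws that satisfy the assumptions and have total information $I$. It is the worst-case counterpart of the maximum efficiency studied in [2].

We record some elementary estimates. Let $v_i=\operatorname{Var}L_{i,t}\le\kappa$. The inequality $x-1-\log x\le(x-1)^2/x$ and Taylor's formula give
$$
\sum_iv_i\ge I/\kappa,\qquad \mathbb EL_{i,t}^s\le e^{-c(1-s)v_i}\quad(\tfrac12\le s<1).\tag{3}
$$
Also, for every set $U$ of agents,
$$
\sum_{i\in U}v_i\ge\frac I{2\kappa}\quad\Longrightarrow\quad\sum_{i\in U}\min\Big\{1,\frac{kv_i}I\Big\}\ge\frac{k}{32\kappa^2}.\tag{4}
$$
This is immediate if $k=1$. If $k\ge2$, then $k\le16I$, so each $kv_i/I$ is at most $16\kappa$, and (4) follows.

## V. Bounds on the Rate of Learning

The upper bounds use only one kind of signal. For $U\subseteq\mathcal N$ with $|U|\ge k$, the *even allocation on $U$* is the following two-state model. Under $\theta$, every agent sees a fair coin. Under $\theta'$, the coins of agents in $U$ have probabilities $(1\pm\eta)/2$ and the others remain fair, where
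$$
-\tfrac12\log(1-\eta^2)=I/|U|.
$$
The total information is $I$. Since $\eta^2\le2I/|U|\le1/4$, Assumption 4 holds. Let $\gamma_U$ be the resulting rate.

*Theorem 1:* There is an absolute constant $C$ such that, for $0<I\le n/8$, every network satisfying Assumption 1 has a set $U$ with $|U|\ge k$ and
$$
\gamma_U\le C\,I\Lambda/n.
$$
If the network is reversible, $U$ can be chosen so that $\gamma_U\le C\,I/(nm)$.

We first bound the rate for concentrated information and then for dispersed information. We then show that one of the two bounds always applies.

### A. Concentrated Information

Let $\bar A$ be $A$ with each $a_{ii}$ replaced by $a_{ii}e^{-I_i}$, and let $e^{-\bar\gamma}\le1$ be its spectral radius. By (2), $\log Z_T$ is convex in the variables $\log L_{i,t}$. Jensen's inequality therefore gives $\gamma\le\bar\gamma$.

Let $h>0$ satisfy $\bar Ah=e^{-\bar\gamma}h$, and put $\psi=\log h$. By concavity of the logarithm,
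$$
\psi_x\ge\bar\gamma-a_{xx}I_x+(A\psi)_x.\tag{5}
$$
Averaging over $\pi$ recovers the bound of [2]:
$$
\gamma\le\sum_iw_iI_i.\tag{6}
$$
The next lemma shows that an agent behind a bottleneck contributes much less than $w_iI_i$.

*Lemma 1:* Let $B_1,\dots,B_k$ be disjoint sets with $\pi(\bigcup_l B_l)\le1/2$, and let $f_l=\sum_{x\in B_l}\pi_xA(x,B_l^c)$. Choose $i_l\in B_l$, and set $U=\{i_1,\dots,i_k\}$ and $\iota=I/k$. Then
$$
\gamma_U\le2\sum_{l=1}^kf_l\log\Big(1+\frac{\iota\, w_{i_l}}{f_l}\Big).
$$

*Proof:* Start the walk at $i_l$. Let $\sigma$ be its exit time from $B_l$, and let $N_t$ count its stays at $i_l$ up to time $t$. The process $e^{\bar\gamma t-\iota N_t}h(X_t)$, stopped at $\sigma$, is a nonnegative martingale. Fatou's lemma and $\bar\gamma\ge0$ give
$$
h(i_l)\ge\mathbf E_{i_l}\big[e^{-\iota N_\sigma}h(X_\sigma)\big].
$$

Decompose the walk into excursions from $i_l$. The point $X_\sigma$ depends only on the first excursion that leaves $B_l$, while $N_\sigma$ counts the one-step excursions before it. Hence they are independent, and $N_\sigma$ is geometric on $\{0,1,\dots\}$. If its mean is $\bar N_l$, then
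$$
\mathbf E e^{-\iota N_\sigma}=\frac1{1+\bar N_l(1-e^{-\iota})}\ge\frac1{1+\iota\bar N_l}.
$$
Consequently,
$$
\psi_{i_l}\ge-\log(1+\iota\bar N_l)+\mathbf E_{i_l}\psi(X_\sigma).\tag{7}
$$

Now run the walk forever and shorten its trajectory. Whenever it reaches some $i_l$, delete all subsequent positions before the first one outside $B_l$, and continue from there. The result is a Markov chain. Its transition matrix $\tilde A$ agrees with $A$ off $U$, and row $i_l$ of $\tilde A$ is the law of $X_\sigma$.

Let $\tilde\pi_x$ be the limiting number of retained visits to $x$ per unit of original time. Then $\tilde\pi\tilde A=\tilde\pi$, and the ergodic theorem gives three further facts:

- $\tilde\pi_x=\pi_x$ outside $\bigcup_l B_l$, because no such visit is deleted.
- $\tilde\pi_{i_l}\le f_l$, because each retained visit to $i_l$ is followed by its own exit from $B_l$.
- $\tilde\pi_{i_l}\bar N_l=w_{i_l}$, because each stay at $i_l$ belongs to exactly one deleted stretch.

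Sum (5) for $x\notin U$ and (7) for $x\in U$ against $\tilde\pi$. The terms in $\psi$ cancel, leaving
$$
\tfrac12\bar\gamma\le\sum_l\tilde\pi_{i_l}\log\big(1+\iota w_{i_l}/\tilde\pi_{i_l}\big).
$$
The lemma follows because $x\log(1+a/x)$ increases in $x$. ■

### B. Dispersed Information

For $\delta>0$, define the discounted collision sum
$$
\mathcal C(\delta)=\sum_{x,y}F(x,y),\qquad F(x,y)=\frac{\pi_x}{\pi_y}\sum_{t\ge1}(1+\delta)^{-t}\big((A^t)_{xy}\big)^2.
$$

*Lemma 2:* If $m\ge2$ and $\mathcal C(\delta)\le n^2/(128I)$, then $\gamma_U\le\delta$ for some $U$ of size $\lceil n/2\rceil$.

*Proof:* Let $U$ index the $\lceil n/2\rceil$ smallest row sums of $F$. Each of them is at most $2\mathcal C(\delta)/n\le n/(64I)$.

We compare the coins with Gaussian signals. Let $\Phi$ be the standard normal distribution function, and choose $\beta$ with $2\Phi(\beta)-1=\eta$. For a standard normal $\zeta$, the conditional mean of $e^{\beta\zeta-\beta^2/2}$ given the sign of $\zeta$ is $1\pm\eta$. Since $Z_T$ is multilinear, Jensen's inequality shows that replacing each $L_{i,t}$, $i\in U$, by an independent copy of $e^{\beta\zeta-\beta^2/2}$ can only decrease $\mathbb E\log Z_T$.

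We have $\eta\le1/2$ and $2\Phi(1/\sqrt2)-1>1/2$. Concavity of $\Phi$ on $[0,\infty)$ then gives $\beta^2\le2\eta^2\le8I/n\le1/2$. Thus
$$
u:=e^{2\beta^2}-1\le32I/n.
$$
Fix $o\in U$, and let $X,X'$ be independent walks from $o$. The Gaussian log-weights of two paths have covariance between $0$ and $\beta^2\#\{1\le t\le T:X_t=X'_t\in U\}$. Lemma 5 in the Appendix gives
$$
-\mathbb E\log Z_T(o)\le\log\mathbf E\prod_{t=1}^T\big(1+u\mathbf 1\{X_t=X'_t\in U\}\big).
$$

Expand the product and apply the Markov property at the successive collision times. The factors $\pi_x/\pi_y$ telescope. With $F_U$ the restriction of $F$ to $U\times U$, the last expectation is therefore at most
$$
\frac{(1+\delta)^T}{\pi_o}\sum_{j\ge0}u^j(F_U^j\mathbf 1)_o\le\frac{2(1+\delta)^T}{\pi_o}.
$$
Hence $\gamma_U\le\log(1+\delta)\le\delta$. ■

To bound $\mathcal C(\delta)$ we work in $\ell^2(\pi)$. For a positive semidefinite operator $\mathcal L$ on this space,
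$$
\operatorname{tr}(\delta+\mathcal L)^{-1}=\sum_i\pi_ig_i,\qquad g_i=\max_f\big\{2f_i-\delta\|f\|^2-\langle f,\mathcal Lf\rangle\big\}.\tag{8}
$$

We use the multiplicative symmetrization of $A$ [14]. Its undirected edge weights are $e(x,y)=\sum_i\pi_ia_{ix}a_{iy}$, and
$$
\langle f,(\mathrm{Id}-A^*A)f\rangle=\sum_{\{x,y\}}e(x,y)(f_x-f_y)^2.
$$
The weight of a cut is
$$
e(B,B^c)=\sum_i\pi_iA(i,B)A(i,B^c).\tag{9}
$$
Call a set *$\phi$-connected* if, whenever it is split into two nonempty pieces, the weight between the pieces is at least $\phi$.

*Lemma 3:* If $\mathcal N$ is partitioned into $q$ sets that are each $\phi$-connected, then
$$
\mathcal C(\delta)\le\frac q\delta+4\sqrt{\frac n{\phi\delta}}.
$$

*Proof:* The sum $\sum_{x,y}(\pi_x/\pi_y)((A^t)_{xy})^2$ is the squared Hilbert–Schmidt norm of $A^t$. By Horn's majorization inequality for products [15, §3.3], it is at most $\sum_j\sigma_j^{2t}$, where $\sigma_j\le1$ are the singular values of $A$. Summing over $t$ gives
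$$
\mathcal C(\delta)\le\operatorname{tr}(\delta+\mathcal L)^{-1},\qquad \mathcal L=\mathrm{Id}-A^*A.
$$

We use the weighted form of the Nash-Williams–Tutte theorem [16], [17]: a $\phi$-connected graph has a random spanning tree that contains each edge $\{x,y\}$ with probability at most $2e(x,y)/\phi$. Take such a tree in each part, and let $\mathcal E(f)$ be the sum of $(f_x-f_y)^2$ over the edges of the resulting forest. The mean of $\frac\phi2\mathcal E(f)$ is at most $\langle f,\mathcal Lf\rangle$.

Fix the forest and a number $z>0$. Traverse each tree by a tour that uses every edge twice, and cut the tours into segments of length at most $z$. Assign each vertex to the segment in which it first appears. This can be done so as to partition $\mathcal N$ into at most $q+2n/z$ groups, each of forest diameter at most $z$.

Let $O_i$ be the group of $i$. Some $j\in O_i$ has $|f_j|\le\|f\|/\sqrt{\pi(O_i)}$, and $|f_i-f_j|\le\sqrt{z\mathcal E(f)}$ by Cauchy–Schwarz. Therefore
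$$
2f_i\le\delta\|f\|^2+\frac1{\delta\pi(O_i)}+\frac\phi2\mathcal E(f)+\frac{2z}\phi.
$$
Average over the forest and use (8). Since $\sum_i\pi_i/\pi(O_i)$ is the number of groups, the trace is at most $(q+2n/z)/\delta+2z/\phi$. Take $z=\sqrt{n\phi/\delta}$. ■

### C. Proof of Theorem 1

If $m<13$, both claims follow from $\gamma_{\mathcal N}\le I/n$, which is a case of (6). Assume $m\ge13$.

*General networks.* Put $\phi=I/(n^2\Lambda)$. Start with the single part $\mathcal N$. As long as some part can be split into two pieces with weight less than $\phi$ between them, split it. This ends with $q$ parts, all $\phi$-connected, and the total weight between different parts is at most $\phi(q-1)$.

Suppose first that $q<4k$. Let $\delta=C_1I\Lambda/n$. Lemma 3 gives
$$
\mathcal C(\delta)\le\frac{n^2}I\Big(\frac4{C_1m\Lambda}+\frac4{\sqrt{C_1}}\Big).
$$
Since $m\Lambda\ge1$, Lemma 2 applies for a large absolute constant $C_1$ and proves the claim.

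Suppose now that $q\ge4k$. At least $2k$ parts $B$ have $e(B,B^c)\le4\phi$. Let $B_1,\dots,B_k$ be those of smallest measure among them, so that $\pi(\bigcup_l B_l)\le1/2$. We choose $i_l$ and bound the corresponding summand in Lemma 1 as follows.

- If some $i\in B_l$ has $A(i,B_l^c)\ge1/2$, take $i_l=i$. By (9), $w_i\le\pi_iA(i,B_l)\le8\phi$. The summand is at most $\iota w_i\le\phi$.
- Otherwise, (9) gives $f_l\le8\phi$. Take any $i_l\in B_l$. The summand is at most $8\phi\log(1+\iota w_{i_l}/(8\phi))$.

By concavity and $\sum_lw_{i_l}\le1$,
$$
\gamma_U\le2k\phi+16k\phi\log\Big(1+\frac I{8k^2\phi}\Big).
$$
Here $k\phi=I\Lambda/(n\log(2m))$ and $I/(k^2\phi)=m^2\Lambda\le m^2$. Hence $\gamma_U\le CI\Lambda/n$.

*Reversible networks.* Let $\mathcal L=\mathrm{Id}-A$ and $\delta=640I/(nm)$. Then $\delta\le80/m^2<1/2$. Define $g_i$ by (8), and note that $\pi_ig_i\le1/\delta$.

Suppose fewer than $k$ agents have $g_i\ge4k/\delta$. Then the trace in (8) is at most $5k/\delta=n^2/(128I)$. Put $1+\delta'=(1+\delta)^2$. By reversibility and $\operatorname{tr}A^t\ge0$,
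$$
\mathcal C(\delta')=\sum_{t\ge1}\frac{\operatorname{tr}A^{2t}}{(1+\delta)^{2t}}\le\sum_{t\ge1}\frac{\operatorname{tr}A^{t}}{(1+\delta)^{t}}\le\operatorname{tr}(\delta+\mathcal L)^{-1}.
$$
Lemma 2 gives a set $U$ with $\gamma_U\le\delta'\le3\delta$.

Otherwise, let $U$ consist of $k$ agents with $g_i\ge4k/\delta$. The minimum of $\delta\|f\|^2+\langle f,\mathcal Lf\rangle$ subject to $f_i=1$ equals $1/g_i$. By truncation, it is attained by a function $f^i$ with values in $[0,1]$. Let $\hat f=\max_{i\in U}f^i$. Since $\hat f_x^2\le\sum_i(f^i_x)^2$ and $(\hat f_x-\hat f_y)^2\le\sum_i(f^i_x-f^i_y)^2$,
$$
\delta\|\hat f\|^2+\langle\hat f,\mathcal L\hat f\rangle\le\sum_{i\in U}1/g_i\le\delta/4.
$$
Thus $f=1-\hat f$ vanishes on $U$, has $\|f\|\ge1/2$, and satisfies $\langle f,\mathcal Lf\rangle\le\delta\|f\|^2$. It follows that $\langle f,\bar Af\rangle=\langle f,Af\rangle\ge(1-\delta)\|f\|^2$. As $\bar A$ is self-adjoint,
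$$
\gamma_U\le\bar\gamma\le-\log(1-\delta)\le2\delta.\qquad ■
$$

## VI. Network Topology and Guaranteed Efficiency

### A. The Directed Ring

*Theorem 2:* There are $m_0,c>0$, depending only on $\kappa$, with the following property. Let
$$
\hat m=\max\{m,m_0\},\qquad \tau=\kappa\,\frac kI\sqrt{\hat m\log\hat m}.
$$
Let $A$ be the directed ring with $a_{i,i+1}=1/(1+\tau)$ and $a_{ii}=\tau/(1+\tau)$, indices modulo $n$. Under Assumptions 2–4, every information structure with total information $I$ has $r\ge cI\Lambda/n$.

Fix a false state. In this subsection we write $m$ for $\hat m$, which affects the conclusion only by a constant factor. We have $n\le km$, $\tau\ge\sqrt m$, and $k\log m\le(1+\log m_0)n$. The constant $m_0$ is chosen last.

We first unroll the ring. Let the walk move on sites $j=1,2,\dots$, where site $j$ represents agent $j$ modulo $n$, and give each site its own independent signals. This can only increase $\mathbb E\log Z_T$. Indeed, for fixed $i$ and $t$, the partition function has the form $c_0+\sum_{j\equiv i}c_jL_{j,t}$, with nonnegative coefficients independent of these variables. Writing $c_*=\sum_{j\equiv i}c_j$, concavity gives
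$$
\log\Big(c_0+\sum_{j\equiv i}c_jL_{j,t}\Big)\ge\sum_{j\equiv i}\frac{c_j}{c_*}\log(c_0+c_*L_{j,t}).
$$
The mean of the right side is the value obtained when the copies coincide. Apply this to one pair $(i,t)$ at a time.

In the unrolled model, the walk stays $G_j$ times at site $j$. The $G_j$ are independent geometric variables with mean $\tau$ and variance $\tau(\tau+1)$. The arrival times are $S_1=0$ and $S_{j+1}=S_j+G_j+1$. The walk collects $L_{j,t}$ for $S_j<t<S_{j+1}$.

Fix an integer $\nu\ge1$, put $W=2\tau\sqrt\nu$, and call $[yW,(y+1)W)$ *time block* $y$. An *arc* is a set of at most $\nu$ consecutive sites. Given an entrance time, the *planted law* on an arc is defined by letting the walk cross it, drawing the collected signals from $\theta'$, and drawing all other signals from $\theta$. Its density is the product of the collected likelihood ratios.

An arc is *$p$-detectable* if, for each $y\ge0$, some event $E$ determined by the arc's signals has these two properties:

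1. $\mathbb P(E)\le p$.
2. For every entrance time in block $y$, the planted probability of $E^c$ is at most $p$.

The next lemma adapts the coarse graining of [10], [11]. We cut space into arcs, so that the cuts can follow the allocation of information.

*Lemma 4:* There are absolute constants $C_0,c>0$ with the following property. Suppose the ring is cut into $N$ arcs, of which $N'$ are $p$-detectable, where $0<p\le1$. If $C_0^Np^{N'/4}\le e^{-\Delta}$ with $\Delta>0$, then
$$
\gamma\ge c\min\{\Delta,n\}/(n\tau).
$$

*Proof:* Repeat the arcs periodically. Let $\hat Z$ be the expectation, over the walk, of the product collected at sites $1,\dots,Rn$. Write $\hat Z=\sum_{\mathbf y}\hat Z(\mathbf y)$, where $y_l$ is the time block in which the walk enters arc $l$, for $l\le RN+1$, and $y_1=0$.

Fix $\mathbf y$. For a detectable arc $l$, set $p_l=p$, and let $\xi_l$ equal $p$ on the event associated with $y_l$ and $1$ elsewhere. For other arcs, set $p_l=\xi_l=1$. The $\xi_l$ are independent and $\mathbb E\xi_l^{-1}\le2$. By Cauchy–Schwarz,
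$$
\mathbb E\sqrt{\hat Z(\mathbf y)}\le2^{RN/2}\Big(\mathbb E\Big[\hat Z(\mathbf y)\prod_l\xi_l\Big]\Big)^{1/2}.
$$

By the Markov property, the last expectation is bounded by a product with one factor per arc. Factor $l$ is the maximum, over entrance times in block $y_l$, of the planted mean of $\xi_l\mathbf 1\{\text{exit in block }y_{l+1}\}$. This factor is at most $2p_l$. It is also at most $P_l(y_{l+1}-y_l)$, where $P_l(d)$ is the probability that the crossing time is within $W$ of $dW$.

By Bernstein's inequality, the crossing time differs from its mean by more than $uW$ with probability at most $2e^{-cu}$, for $u\ge1$. Hence $\sum_dP_l(d)^{1/4}$ is bounded by an absolute constant. Bound each factor by $(2p_lP_l)^{1/2}$ and sum over $\mathbf y$. This gives
$$
\mathbb E\sqrt{\hat Z}\le\big(C_0^Np^{N'/4}\big)^R\le e^{-\Delta R}.
$$

Take $T=\lceil2Rn(1+\tau)\rceil$. Write $Z_T=Z'+Z''$, where $Z''$ comes from paths with fewer than $Rn$ forward steps. Chernoff's bound gives $\mathbb EZ''\le e^{-Rn/4}$. The conditional mean of $Z'$ given the signals at sites $1,\dots,Rn$ is at most $\hat Z$. Thus
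$$
\mathbb E\sqrt{Z_T}\le e^{-\Delta R}+e^{-Rn/8}.
$$
Use $\mathbb E\log Z_T\le2\log\mathbb E\sqrt{Z_T}$ and let $R\to\infty$. ■

*Proof of Theorem 2:* It suffices to obtain $\Delta\ge ck\log m$ in Lemma 4, because
$$
\frac{k\log m}{n\tau}=\frac I{\kappa n}\sqrt{\frac{\log m}m}.
$$
Put $b_j=\tau v_j$. Call agent $j$ *strong* if $b_j\ge m^{1/8}$ and *weak* otherwise. By (3), one of the two classes has $\sum v_j\ge I/(2\kappa)$.

*Case 1: the strong agents have $\sum v_j\ge I/(2\kappa)$.* By (4), their number $N'$ is at least $ck$. Take $\nu=\lceil m\rceil$. Cut the ring into at most $k$ arcs, and then make each strong agent an arc by itself. The number of arcs is $N\le k+2N'\le CN'$.

Consider a strong site $j$ and a block $y$. Let $z=\lceil\tau m^{-1/16}\rceil$. There are at most $Cm^{9/16}$ intervals $(az,(a+1)z]$ with $a$ an integer and $yW\le az\le(y+1)W+z$. Let $E$ be the event that $\prod_tL_{j,t}\ge1$ over at least one of them. By (3),
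$$
\rho:=\big(\mathbb E\sqrt{L_{j,t}}\big)^z\le\exp(-cm^{1/16}).
$$
Markov's inequality gives $\mathbb P(E)\le Cm^{9/16}\rho$.

The probability that $G_j<2z$ is at most $2z/\tau\le4m^{-1/16}$. If $G_j\ge2z$, the walk collects one whole interval from the list. The planted probability that the product over this interval is less than one is
$$
\mathbb E\Big[\prod_tL_{j,t};\ \prod_tL_{j,t}<1\Big]\le\rho.
$$
For large $m_0$, the site is therefore $5m^{-1/16}$-detectable. Then
$$
C_0^Np^{N'/4}\le(Cm^{-1/64})^{N'}\le e^{-ck\log m}.
$$

*Case 2: the weak agents have $\sum v_j\ge I/(2\kappa)$.* Equivalently, their $b_j$ sum to at least $\frac12k\sqrt{m\log m}$. Let $K\ge1$ be a constant chosen below, and set $\nu=\lceil400K^2m/\log m\rceil$. For large $m_0$, we have $m^{1/8}\le\sqrt\nu$ and $\log m\ge400K^2$.

Call the sum of $b_j$ over the weak sites of an arc its *load*. Go around the ring and close an arc as soon as it has $\nu$ sites or load at least $K\sqrt\nu$. Call an arc *full* if its load is at least $K\sqrt\nu$. Every load is at most $2K\sqrt\nu$, so
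$$
N\ge\frac{k\sqrt{m\log m}}{4K\sqrt\nu}\ge\frac{k\log m}{84K^2}.
$$
At most $n/\nu+1\le k\log m/(200K^2)$ arcs are not full. Hence at least half of the arcs are full.

Consider a full arc with first site $j_0$ and load $b$, and fix a block $y$. Put $u=K^{1/3}$. The *window* of site $j$ consists of the periods within $(u+2)W$ of $yW+(j-j_0)(\tau+1)$. Let $Y$ be the sum of $L_{j,t}-1$ over the weak sites of the arc and their windows. Take $E=\{Y\ge b/4\}$.

Under $\mathbb P$, the variable $Y$ has mean zero and variance at most
$$
CuWb/\tau\le Cub^2/K=Cb^2K^{-2/3}.
$$
Hence $\mathbb P(E)\le CK^{-2/3}$.

Now consider the planted law. By Kolmogorov's maximal inequality, all arrival times in the arc and the exit time are within $uW$ of their means, except with probability at most $u^{-2}$. On this event, every collected signal lies in its window.

A planted variable $L_{j,t}-1$ has mean $v_j$ and second moment at most $\kappa v_j$. Given such a walk, $Y$ therefore has mean $\sum_{\text{weak}}v_jG_j$ and variance at most $Cb^2K^{-2/3}$. The sum $\sum_{\text{weak}}v_jG_j$ itself has mean $b$ and variance at most
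$$
2\sum_{\text{weak}}b_j^2\le2m^{1/8}b\le2b^2/K.
$$
Two applications of Chebyshev's inequality bound the planted probability of $E^c$ by $CK^{-2/3}$.

Full arcs are thus $p$-detectable with $p=CK^{-2/3}$, where $C$ does not depend on $K$. Choose $K$ so that $p\le1$ and $C_0p^{1/8}\le e^{-1}$. Lemma 4 then applies with $\Delta=N\ge ck\log m$. ■

### B. Expanders

There are absolute constants $d,\lambda>0$ such that, for every $n\ge2$, some symmetric stochastic $n\times n$ matrix $P$ has all nonzero entries at least $1/d$ and second largest eigenvalue at most $1-\lambda$ [18]. Fix such a matrix.

*Theorem 3:* There are $K,c>0$, depending only on $\kappa$, with the following property. Let $\tau=\lceil Kn/I\rceil$ and $A=(1-1/\tau)\mathrm{Id}+P/\tau$. Under Assumptions 2–4, every information structure with total information $I$ has $r\ge cI/(nm)$.

*Proof:* We use a fractional moment of order close to one, as in [12]. Let $K\ge2$ and $s=1-1/(Km)$. Until $K$ is chosen, constants do not depend on it.

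In each period the walk makes a $P$-move with probability $1/\tau$. Let $q_j$ be the probability of $j$ such moves in a block of $\tau$ periods. Then $q_j\le1/j!$ and $q_0\ge1/4$.

Split $Z_{R\tau}(x)$ according to the sequence of moves in each block, without recording their times. Each term is a product of independent block weights. For a block spent at $x$ without moves, the $s$th moment of the weight is $q_0^s(1-V_x)$, where $V_x=1-(\mathbb EL_{x,t}^s)^\tau$. For a block with moves $x_0\to\dots\to x_j$, Jensen's inequality bounds the $s$th moment by
$$
\Big(q_j\prod_lP_{x_{l-1}x_l}\Big)^s\le q_j^sd^{j(1-s)}\prod_lP_{x_{l-1}x_l}.
$$
Subadditivity of $x^s$ gives $\mathbb EZ_{R\tau}(x)^s\le(H^R\mathbf 1)_x$, where
$$
H=\sum_{j=0}^\tau q_j^sd^{j(1-s)}P^j-q_0^s\operatorname{diag}(V)
$$
is symmetric and entrywise nonnegative.

We have $\sum_jq_jP^j=A^\tau$. Using $e^x-1\le xe^x$ and $s\ge1/2$,
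$$
\sum_j\big|q_j^sd^{j(1-s)}-q_j\big|\le(1-s)\sum_j\sqrt{q_jd^j}\,\log(d^j/q_j)\le C(1-s).
$$
The nontrivial eigenvalues of $A^\tau$ are at most $e^{-\lambda}$.

Let $f$ have unit norm under the uniform distribution, and let $f^\perp$ be $f$ minus its mean. Since $0\le V\le1$, the average $\bar V$ of $V$ satisfies $\bar V\le2\langle f,Vf\rangle+3\|f^\perp\|^2$. Therefore
$$
\langle f,Hf\rangle\le1-(1-e^{-\lambda})\|f^\perp\|^2-\tfrac14\langle f,Vf\rangle+C(1-s)\le1-c\bar V+\frac C{Km}.
$$

Since $(1-s)\tau\ge k/I$, estimate (3) gives $V_x\ge c\min\{1,kv_x/I\}$. By (4), $\bar V\ge c/m$. For large $K$, the spectral radius of $H$ is thus at most $1-c/m$. Finally, $\mathbb E\log Z\le s^{-1}\log\mathbb EZ^s$ gives $\gamma\ge c/(m\tau)\ge cI/(nm)$ for every false state. ■

### C. Efficiency

Theorems 1–3 together give the main result. Here $\asymp$ means equality up to factors depending only on $\kappa$.

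*Theorem 4:* Under Assumptions 1–4, for all $n\ge2$ and $0<I\le n/8$, with $m=n/\lceil8I\rceil$,
$$
\sup_A\alpha_*(A,I)\asymp\frac1n\sqrt{\frac{\log(2m)}m},\qquad\sup_{A\text{ reversible}}\alpha_*(A,I)\asymp\frac1{nm}.
$$

The table in Section I follows, because $m=n$ for $I\le1/8$ and $m\asymp n/I$ for $I\ge1/8$.

With many states, the same limits can bind a designer who knows all the likelihoods.

*Corollary 1:* For every $n\ge2$ and $0<I\le n/8$, there is one information structure, with at most $2^n$ states and total information $I$, on which every network has $r\le CI\Lambda/n$ and every reversible network has $r\le CI/(nm)$.

*Proof:* Include one false state for each $U$ with $|U|\ge k$, with the coins of the even allocation on $U$. Apply Proposition 1 and Theorem 1. ■

The next corollary shows that a network needs a cut of small weight to guarantee much more than $n^{-2}$.

*Corollary 2:* Let $\phi_A>0$ be the minimum of (9) over nonempty proper subsets $B$. If $m\ge2$, then
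$$
\alpha_*(A,I)\le C\Big(\frac1{n^2}+\frac I{n^3\phi_A}\Big).
$$

*Proof:* Apply Lemma 3 with $q=1$, and then Lemma 2 with $\delta=C(I/n^2+I^2/(n^3\phi_A))$. ■

In particular, $\limsup_{I\to0}\alpha_*(A,I)\le C/n^2$ for every fixed network. If (6) were tight for weak signals, a symmetric network with self-reliances $1/2$ would have limiting efficiency $1/(2n)$. These statements are incompatible for large $n$. The tightness argument in the appendix of [2] compares first derivatives with respect to the likelihoods at uninformative signals. Both derivatives vanish there, so their equality does not determine the leading coefficient.

The worst-case criterion also changes the comparison with Golub and Jackson [19]. In the best case, efficiency requires an opinion leader [2], which their notion of wisdom excludes. Both networks constructed here are doubly stochastic, so wisdom costs at most a constant factor in guaranteed efficiency.

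Finally, log-linear pooling has efficiency exactly $1/n$ on doubly stochastic networks [5]. For $I\le1/8$, the linear rule on its best network falls short of this by a factor of order $\sqrt{n/\log n}$.

## VII. Conclusion

We found the order of the best efficiency that rule (1) can guarantee when signals are independent and bounded and their allocation is unknown. A good network must pass concentrated evidence along quickly while averaging dispersed evidence slowly. A directed ring balances these requirements optimally up to a constant. Every reversible network loses a further factor of order at least $\sqrt{m\log(2m)}$.

For sensor design, this means that one incoming link per sensor suffices, provided its weight is matched to the total information. We have not determined the optimal constants. The results do not cover correlated signals, time-varying weights, or the variant in [4], where agents average their neighbors' updated beliefs. They concern the decay of beliefs, which is a different criterion from the probability of a wrong decision [20].

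## Appendix

The following inequality is the replica coupling bound of Guerra and Toninelli [9], used for polymers in [10]. We include its proof.

*Lemma 5:* Let $\mathbf P$ be a probability distribution on a finite set, and let $(H_X)$ be a centered Gaussian family with covariance $\Gamma(X,X')\ge0$. With $X,X'$ independent under $\mathbf P$,
$$
-\mathbb E\log\mathbf E\,e^{H_X-\Gamma(X,X)/2}\le\log\mathbf E\,e^{2\Gamma(X,X')}.
$$

*Proof:* Let $Y_s(X)=\sqrt sH_X-s\Gamma(X,X)/2$, and define
$$
\Psi(s,u)=\tfrac12\,\mathbb E\log\mathbf E\exp\big(Y_s(X)+Y_s(X')+u\Gamma(X,X')\big).
$$
Let $\langle\cdot\rangle$ denote the average over independent pairs $(X_1,X_2)$ and $(X_3,X_4)$ drawn from the corresponding Gibbs measure. Write $\Gamma_{ab}=\Gamma(X_a,X_b)$. Differentiation and Gaussian integration by parts give
$$
\partial_u\Psi=\tfrac12\mathbb E\langle\Gamma_{12}\rangle,\qquad\partial_s\Psi=\tfrac12\mathbb E\langle\Gamma_{12}\rangle-\tfrac14\mathbb E\langle\Gamma_{13}+\Gamma_{14}+\Gamma_{23}+\Gamma_{24}\rangle.
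$$
Hence $\partial_s\Psi\le\partial_u\Psi$, and so $\Psi(s,1)\le\Psi(0,1+s)\le\Psi(0,2)$ for $0\le s\le1$.

At $u=0$, the four samples are independent and identically distributed, so $\partial_s\Psi=-\partial_u\Psi$. Put $f(s)=-\Psi(s,0)$. By convexity in $u$,
$$
f'(s)=\partial_u\Psi(s,0)\le\Psi(s,1)-\Psi(s,0)\le\Psi(0,2)+f(s).
$$
Since $f(0)=0$, we obtain $f(1)\le(e-1)\Psi(0,2)\le2\Psi(0,2)$, which is the claim. ■

## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, 2012.

[2] P. Molavi and A. Jadbabaie, "Network topology and efficiency of observational social learning," in *Proc. IEEE Conference on Decision and Control*, 2012.

[3] A. Jadbabaie, P. Molavi, and A. Tahbaz-Salehi, "Information heterogeneity and the speed of learning in social networks," working paper, 2013.

[4] M. Kayaalp, Y. İnan, E. Telatar, and A. H. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," arXiv:2204.13741.

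[5] A. Lalitha, T. Javidi, and A. Sarwate, "Social learning and distributed hypothesis testing," arXiv:1410.4307.

[6] P. Hu, V. Bordignon, S. Vlaski, and A. H. Sayed, "Optimal aggregation strategies for social learning over graphs," arXiv:2203.07065.

[7] A. Agaskar and Y. M. Lu, "Optimal detection of random walks on graphs: Performance analysis via statistical physics," arXiv:1504.06924.

[8] C. Cosco, I. Seroussi, and O. Zeitouni, "Directed polymers on infinite graphs," arXiv:2010.09503.

[9] F. Guerra and F. L. Toninelli, "Quadratic replica coupling in the Sherrington–Kirkpatrick mean field spin glass model," *Journal of Mathematical Physics*, vol. 43, 2002.

[10] H. Lacoin, "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2," *Communications in Mathematical Physics*, vol. 294, 2010.

[11] F. L. Toninelli, "Coarse graining, fractional moments and the critical slope of random copolymers," *Electronic Journal of Probability*, vol. 14, 2009.

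[12] F. Comets and V. Vargas, "Majorizing multiplicative cascades for directed polymers in random media," *ALEA*, vol. 2, 2006.

[13] H. Furstenberg and H. Kesten, "Products of random matrices," *Annals of Mathematical Statistics*, vol. 31, 1960.

[14] J. A. Fill, "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process," *Annals of Applied Probability*, vol. 1, 1991.

[15] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[16] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *Journal of the London Mathematical Society*, vol. 36, 1961.

[17] W. T. Tutte, "On the problem of decomposing a graph into n connected factors," *Journal of the London Mathematical Society*, vol. 36, 1961.

[18] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, 2006.

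[19] B. Golub and M. O. Jackson, "Naïve learning in social networks and the wisdom of crowds," *American Economic Journal: Microeconomics*, vol. 2, 2010.

[20] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176.
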